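# THE EXACT SOLUTION OF THE FIVE-POINT OBSTACLE PROBLEM IS P-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be the five-point Laplacian on a square grid with $n$ points, and consider the problem $Ax-y=b$, $x\ge0$, $y\ge0$, $x^Ty=0$. We prove that deciding whether a given $x_i$ is positive is P-complete under NC reductions. This holds even when the $b_i$ are integers of modulus at most 5 and the solution is strictly complementary. It is also P-hard to estimate the size of the contact set and, for rational $b$, the optimum parameter of projected S.O.R. Finally, in a real-number model of computation, we prove unconditionally that an exact method needs $n^{\Omega(1)}$ successive rounds, even if each round may solve polynomially many linear systems. The hard instances involve exponentially small quantities, so the results do not apply to computing $x$ with moderate accuracy.

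## 1. INTRODUCTION

Throughout, $A$ is an $n\times n$ Stieltjes matrix: it is symmetric and positive definite, and its off-diagonal elements are nonpositive.

**Problem 1**

Given $b\in\mathbb R^n$, determine $x,y\in\mathbb R^n$ with

$$Ax-y=b,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1.1}$$

The solution is unique, and $x$ is the least element of $\{u\ge0:Au\ge b\}$ (Cottle, Pang, and Stone [4, Section 3.11]). Each $x_i$ is therefore a nondecreasing convex function of $b$. We write $X=\{i:x_i>0\}$, and call the solution *nondegenerate* if $x_i+y_i>0$ for every $i$.

In the *model problem* the indices are the $n=N^2$ sites of $\{1,\dots,N\}^2$. The diagonal elements of $A$ are 4, the elements joining neighbouring sites are $-1$, and the others are 0. This is the usual discretization of the plane obstacle problem.

Cryer [5] studied Problem 1 for large finite-difference matrices with about five elements per row and with mostly positive solutions. He regarded the conventional methods as poorly suited to this case, and analysed projected S.O.R. instead. For nondegenerate problems he showed that the optimum parameter is that of linear S.O.R. for the principal submatrix $A(X)$, and he noted that $X$ is not known in advance.

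Once $X$ is known, Problem 1 is a single linear system. The whole difference between the constrained and the linear problem thus lies in the following question.

**Problem 2**

Given $b$ and an index $i$, decide whether $i\in X$.

Chandrasekaran's method [2] finds $X$ by solving at most $n$ linear systems in succession, so Problem 2 belongs to P for rational data. Active set methods, including parallel ones, also solve a sequence of linear systems (Hintermüller, Ito, and Kunisch [14], Singh and Yalmanda [20]). Approximate solutions can be found much faster (Chen, Peng, and Wang [3], Vladu [23]).

A linear system can be solved exactly in NC, that is, in polylogarithmic time with polynomially many processors (Berkowitz [1]). One may therefore hope for a direct method which reduces at least the model problem to a few linear systems. We prove the following results, with hardness always understood under NC many-one reductions (Greenlaw, Hoover, and Ruzzo [13]).

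(i) Problem 2 is P-complete for the model problem, even for small integer data and nondegenerate, mostly positive solutions (Theorem 3.3). Hence it is not in NC unless P = NC.

(ii) For the model problem it is P-hard to distinguish an almost empty $X$ from an almost full one. For rational data it is P-hard to estimate the optimum parameter (Theorem 4.1).

(iii) In the real-number model of Section 5, and without any unproved hypothesis, a number of rounds growing like a power of $n$ is necessary (Theorem 5.2).

Linear programming and general Markov decision problems are known to be P-hard (Dobkin, Lipton, and Reiss [7], Papadimitriou and Tsitsiklis [19]). The model problem, however, is both monotone and planar. For Boolean circuits either restriction alone leaves evaluation P-complete (Goldschlager [12]), but together they put it in NC (Yang [24], Delcher and Kosaraju [6]). Monotone planar gates cannot make two wires cross (McColl [16]), and a similar obstruction occurs for plane sandpiles (Moore and Nilsson [17], Gajardo and Goles [10]). We know of no earlier hardness result for the model problem.

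We avoid crossings by storing all the bits of a computation as the coefficients of one polynomial, as in a Reed–Solomon code. The wires carry the values of this polynomial with alternating signs. A totally positive Cauchy matrix reproduces these values and inserts an exact zero after each of them. Total positivity survives small perturbations, so each zero can be replaced by any small linear function of the stored bits. Every totally positive matrix can be applied by a planar network with nonnegative weights.

Section 2 shows how Problem 1 imitates such networks. Section 3 contains the reduction, and Sections 4 and 5 prove (ii) and (iii).

## 2. REALIZATION OF NETWORKS

A *network* of depth $T$ is a finite directed graph whose nodes $P$ have levels $k(P)\in\{0,\dots,T\}$. Every arc raises the level by one, and at most two arcs enter and at most two leave each node. Each node has a *bias* $\sigma_P\in[-1,1]$. It is either *linear*, with $\phi_P(s)=s$, or *rectifying*, with $\phi_P(s)=s^+=\max\{0,s\}$. Its input and its value are

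$$I_P=\sigma_P+\sum_{Q\to P}V_Q,\qquad V_P=\phi_P(I_P). \tag{2.1}$$

By induction, $|V_P|\le4^{k(P)}$.

In a *lattice network* of side $B$, the nodes are points of $\{1,\dots,B\}^2$. Each arc leads from $P$ to $P+(1,0)$ or $P+(0,1)$, and the level is the sum of the coordinates minus a constant.

Since $A$ is symmetric, signals in Problem 1 also travel against the arcs. The first lemma bounds this effect.

**Lemma 2.1**

Let $0<\mu\le1$, $\delta=\mu4^{-T}/144$, $0<\eta\le\delta$, and $1-\delta\le\theta_P\le1$. Suppose that

$$\zeta_P=\theta_P\phi_P(J_P),\qquad J_P=\sigma_P+\sum_{Q\to P}\zeta_Q+\eta^2\sum_{P\to Q}\zeta_Q . \tag{2.2}$$

Then $|J_P-I_P|\le\mu/4$ and $|\zeta_P|\le\frac54\,4^{k(P)}$.

*Proof:* Let $e=\max_P4^{-k(P)}|\zeta_P-V_P|$. From (2.1) and (2.2),

$$4^{-k(P)}|J_P-I_P|\le \tfrac12e+8\delta(1+e)\le\tfrac34e+8\delta .$$

Also $|\zeta_P-V_P|\le|J_P-I_P|+\delta|V_P|$. Hence $e\le\frac34e+9\delta$, so that $e\le36\delta\le\frac14$. It follows that $|J_P-I_P|\le35\cdot4^T\delta\le\mu/4$. ∎

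We say that an instance of Problem 1 *realizes* a network with margin $\mu$ if the rectifying nodes are identified with certain indices in such a way that

$$I_P\ge\mu\ \Rightarrow\ x_P>0,\qquad I_P\le-\mu\ \Rightarrow\ y_P>0, \tag{2.3}$$

while $x_i+y_i>0$ at all other indices.

**Theorem 2.2**

Let $0<\mu\le1$.

(a) Every network is realized with margin $\mu$ by an instance with one index per node, in which the nonzero off-diagonal elements of $A$ correspond to the arcs.

(b) Let $L\ge2T+10+\log_2(1/\mu)$ be even, and let $N\ge(B+1)L$. Every lattice network of side $B$ and depth $T$ is realized with margin $\mu$ by a model problem with $|b_i|\le5$. At most $6BN$ components of $x$ vanish. If the biases are integers at level 0 and vanish at the other levels, then $b$ is an integer vector.

In both cases $A$ is independent of the biases, and $b$ is an affine function of them.

*Proof:* (a) Take $\eta=\delta$. Let $A$ have diagonal elements 1, and elements $-\eta$ in both positions corresponding to each arc. Since $4\eta<1$, this is a Stieltjes matrix. Put $f_P=\eta^{k(P)}\sigma_P$.

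Let $z$ minimize $\frac12z^TAz-f^Tz$ subject to $z_P\ge0$ at the rectifying nodes. The optimality conditions say that $\zeta_P=\eta^{-k(P)}z_P$ satisfies (2.2) with $\theta_P=1$. Thus $|z_P|\le5/4$.

Let $\chi$ equal 2 at linear nodes and 0 at rectifying nodes, and set $b=A\chi+f$. Then $x=z+\chi$ solves Problem 1 and is positive at linear nodes. At a rectifying node, $x_P-y_P=\eta^{k(P)}J_P$, so (2.3) follows from Lemma 2.1.

(b) Place the node $P$ at the site $LP$, which we call a *junction*. Give each junction four straight *arms*, each consisting of the next $L/2-1$ sites in one coordinate direction. Let $S$ consist of the junctions, their arms, and the midpoints of the arcs.

A *wall* is a site outside $S$ which has a neighbour in $S$. Every wall has at most two neighbours in $S$. From each junction, each of the four directions leads along a path in $S$, either to another junction at distance $L$ or to a wall at distance $L/2$.

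Put

$$\rho=2-\sqrt3,\qquad d=4-4\rho,\qquad w=\rho^{L-1}\frac{1-\rho^2}{1-\rho^{2L}},\qquad \eta=w/d .$$

Let $f$ equal $\eta^{k(P)}\sigma_P$ at the junction $P$ and vanish elsewhere. Let $z$ minimize $\frac12z^TAz-f^Tz$ subject to $z=0$ off $S$ and $z\ge0$ at the rectifying junctions.

Along one of the paths, of length $\ell$, we have $4z_j=z_{j-1}+z_{j+1}$. Therefore

$$z_1=\rho\,\frac{1-\rho^{2\ell-2}}{1-\rho^{2\ell}}\,z_0+\rho^{\ell-1}\frac{1-\rho^2}{1-\rho^{2\ell}}\,z_\ell .$$

For $\ell=L$ or $\ell=L/2$, the coefficient of $z_0$ lies in $[\rho-\rho^{L-1},\rho]$. At a junction we thus have

$$(Az)_P=d_Pz_P-w\sum_Qz_Q,\qquad d\le d_P\le d+4\rho^{L-1}, \tag{2.4}$$

where $Q$ runs over the nodes joined to $P$ by an arc in either direction.

The optimality condition at $P$ is $d_Pz_P=\phi_P(f_P+w\sum_Qz_Q)$. Consequently $\zeta_P=d\,\eta^{-k(P)}z_P$ satisfies (2.2) with $\theta_P=d/d_P$. The choice of $L$ gives $2\rho^{L-1}\le\delta$, so Lemma 2.1 applies. In particular $|z_P|\le5/(4d)<\frac12$. By the maximum principle on the paths, $|z_i|<\frac12$ everywhere.

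Let $\chi$ equal 0 at the walls and the rectifying junctions, and 1 at all other sites. Let $\psi$ be the indicator vector of the walls. Set

$$b=A\chi+f-\psi,\qquad x=z+\chi,\qquad y=Az-f+\psi . \tag{2.5}$$

Then $Ax-y=b$, and there are three kinds of site.

- At a wall, $x_i=0$ and $y_i>1-2\cdot\frac12=0$.
- At a rectifying junction, $x_P=\eta^{k(P)}J_P^+/d_P$ and $y_P=\eta^{k(P)}(-J_P)^+$.
- At any other site, $x_i>\frac12$ and $y_i=0$.

Hence (2.5) solves Problem 1, and (2.3) holds. The assertions about $b$ follow from (2.5), since $f$ and $\psi$ have disjoint supports. Every zero of $x$ lies within distance one of one of $2B$ grid lines, so there are at most $6BN$ zeros. ∎

It is convenient to describe lattice networks by programs. A *program* acts on a row of registers $u_1,\dots,u_W$, $W\ge2$, with initial values in $[-1,1]$. Its instructions have the form

$$u_i\leftarrow\phi(\alpha u_i+\beta u_j+\sigma),\qquad |i-j|=1,\quad \alpha,\beta\ge0,\quad|\sigma|\le1, \tag{2.6}$$

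where $\phi(s)$ is $s$ or $s^+$. Instructions involving disjoint pairs of registers may be carried out in the same *step*. In a *unit program*, all $\alpha$ and $\beta$ are 0 or 1.

**Lemma 2.3**

(a) A unit program with $W$ registers and $s$ steps is computed by a lattice network of depth $4s$ and side $O(W+s)$. There is one rectifying node for each rectifying instruction, with the same input.

(b) Suppose that a program has rational coefficients, initial values in $\{-1,0,1\}$, and $\sigma=0$ throughout. It can be converted in NC into a unit program with the same properties. The rectifying instructions correspond, and the input of each is multiplied by a positive number.

*Proof:* (a) Describe a lattice point by its level $k$ and the difference $r$ of its coordinates, so that arcs change $r$ by $\pm1$. At levels divisible by four, keep $u_i$ at $r=4i$. The initial values are the biases at level 0.

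In one step a register is preserved by the path

$$4i,\ \ 4i+1,\ \ 4i,\ \ 4i+1,\ \ 4i .$$

For the instruction (2.6), omit this path if $\alpha=0$, and add the straight path from $4j$ to $4i$ if $\beta=1$. Give the last node the bias $\sigma$ and the function $\phi$. All other nodes of the step are linear with zero bias. The added path meets the path of $u_j$ only in an initial segment, meets that of $u_i$ only in a final segment, and meets no other path. Hence (2.6) is computed.

(b) Insert three scratch registers between consecutive registers. Using two adjacent scratch registers $a$ and $a'$, a register $u$ can be multiplied by a nonnegative integer by Horner's rule. Start with $a\leftarrow0$. For each binary digit do $a'\leftarrow a$ and $a\leftarrow a+a'$, followed by $a\leftarrow a+u$ if the digit is 1. Finish with $u\leftarrow a$.

Now write $\alpha=\alpha'/q$ and $\beta=\beta'/q$ with integers $\alpha',\beta'\ge0$ and $q>0$. Multiply $u_i$ by $\alpha'$. Copy $u_j$ into the gap between the two registers, multiply the copy by $\beta'$, move it across, add it to $u_i$, and apply $\phi$. Multiply all the other original registers by $q$.

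Since $\phi$ is positively homogeneous, the original registers always hold a common positive multiple of their intended values. The instructions are translated independently, so the conversion is in NC. ∎

## 3. SIMULATION OF BOOLEAN CIRCUITS

A matrix is *totally positive* if all its minors are strictly positive. We use the following classical factorization, which goes back to Whitney and Loewner. The formulas for the parameters come from Neville elimination (Gasca and Peña [11]; see also Fomin and Zelevinsky [9]).

**Lemma 3.1**

A totally positive $W\times W$ matrix is a product, in a fixed order, of one positive diagonal matrix and $W(W-1)$ matrices $I+\beta e_ie_j^T$ with $|i-j|=1$ and $\beta>0$. Each $\beta$ and each diagonal element is a quotient of products of at most two explicitly specified minors.

Thus multiplication by a totally positive matrix is a program. For a rational matrix this program can be constructed in NC, because determinants can be computed in NC [1].

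For a polynomial $g$ and $K\le W$, define $v(g,K)\in\mathbb R^W$ by

$$v(g,K)_j=\begin{cases}(-1)^jg(j),&1\le j\le K,\\ 0,&K<j\le W.\end{cases} \tag{3.1}$$

**Lemma 3.2**

Let $K'=K-2m-1\ge1$ and $W\ge2K$. There is a rational totally positive $W\times W$ matrix $C$ such that, for every even polynomial $g$ of degree at most $2m$,

$$[Cv(g,K)]_{2i-1}=(-1)^ig(i),\qquad [Cv(g,K)]_{2i}=0,\qquad 1\le i\le K'. \tag{3.2}$$

*Proof:* Let

$$Z(s)=\prod_{l=1}^{K'}(2l+1-2s),\qquad \Pi(s)=\prod_{j=1}^K(s+j).$$

Put $\gamma_j=Z(-j)/[(j-1)!\,(K-j)!]>0$ for $j\le K$, and $\gamma_j=1$ for $j>K$.

The degree of $gZ$ is less than $K$, and $\Pi'(-j)=(-1)^{j-1}(j-1)!\,(K-j)!$. Since $g(-j)=g(j)$, expansion in partial fractions gives

$$\sum_{j=1}^W\frac{\gamma_j\,v(g,K)_j}{s+j}=-\frac{g(s)Z(s)}{\Pi(s)} . \tag{3.3}$$

For $1\le i\le K'$ we have $Z(i+\frac12)=0$, while $-Z(i)$ has the sign $(-1)^i$. Hence (3.2) holds for

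$$C_{rj}=\frac{\lambda_r\gamma_j}{(r+1)/2+j}, \tag{3.4}$$

where $\lambda_{2i-1}=\Pi(i)/|Z(i)|$ for $i\le K'$, and $\lambda_r=1$ otherwise.

Total positivity follows from Cauchy's formula

$$\det\Big[\frac1{s_a+j_b}\Big]=\frac{\prod_{a<b}(s_b-s_a)(j_b-j_a)}{\prod_{a,b}(s_a+j_b)} .\qquad∎$$

**Theorem 3.3**

Problem 2 for the model problem with rational data is P-complete. It remains P-hard for instances with all of the following properties:

- the $b_i$ are integers with $|b_i|\le5$;
- the solution is nondegenerate;
- at most $6N^{3/2}$ of the $N^2$ components of $x$ vanish.

*Proof:* Membership in P was noted in Section 1. For hardness, consider a circuit of NAND gates,

$$c_0=1,\qquad c_t=1-c_{t'}c_{t''},\qquad 1\le t\le m,$$

where the indices $t',t''<t$ are given. It is P-complete to decide whether $c_m=0$ [13]. For $a,a'\in\{0,1\}$ we have

$$-(1-aa')=-1+(2a+2a'-3)^+,\qquad 1-aa'=1-a+(2a-2a'-1)^+ . \tag{3.5}$$

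Thus both a gate and its negative can be obtained by *adding* a rectified term to a linear one.

Put $K_t=(2m+1)(m+1-t)$ and $W=2K_0$. For a number $0<\epsilon\le1$ to be chosen below, let

$$g_t(s)=\sum_{k=0}^t\epsilon^kc_ks^{2k},\qquad v^{(t)}=v(g_t,K_t). \tag{3.6}$$

The components of $v^{(0)}$ lie in $\{-1,0,1\}$. We construct a program which transforms $v^{(t-1)}$ into $v^{(t)}$ and which depends only on $m,t,t',t''$.

An even polynomial of degree at most $2m$ is determined by its values at $1,\dots,m+1$. Hence there are rational row vectors $F_k$, depending only on $m$, such that $F_kv(g,K)$ is the coefficient of $s^{2k}$ in $g$ whenever $K\ge m+1$. For $k<t$ put $\ell_k=\epsilon^{t-1-k}F_k$. Then

$$\ell_kv^{(t-1)}=\epsilon^{t-1}c_k. \tag{3.7}$$

Let $C$ be the matrix (3.4) with $K=K_{t-1}$ and $K'=K_t$. Let $E$ be the $W\times W$ matrix with the following rows for $1\le i\le K_t$, and with all other rows zero:

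| | row $2i-1$ | row $2i$ |
|---|---|---|
| $i$ odd | $-i^{2t}\ell_0$ | $i^{2t}(2\ell_{t'}+2\ell_{t''}-3\ell_0)$ |
| $i$ even | $i^{2t}(\ell_0-\ell_{t'})$ | $i^{2t}(2\ell_{t'}-2\ell_{t''}-\ell_0)$ |

Set $u=(C+\epsilon E)v^{(t-1)}$. From (3.2), (3.5), and (3.7),

$$u_{2i-1}+u_{2i}^+=(-1)^i\big[g_{t-1}(i)+\epsilon^tc_t\,i^{2t}\big]=v_i^{(t)},\qquad1\le i\le K_t. \tag{3.8}$$

Moreover, $u_{2i}$ is an odd multiple of $\epsilon^ti^{2t}$, and so is not zero. In particular, $u_2>0$ if and only if $c_t=0$.

Next we choose $\epsilon$. There is an integer $H$, with $\log H$ bounded by a polynomial in $m$, which bounds the numerators and denominators of the elements of $C$ and the moduli of the elements of $E$. The same $H$ serves for every $t$ and every $\epsilon\le1$.

Each minor of $C$ is a positive rational number with denominator at most $H^{W^2}$. Replacing $C$ by $C+\epsilon E$ changes it by at most $\epsilon\,W!\,(2H)^W$. We can therefore take $\epsilon=2^{-\nu}$, with $\nu$ polynomial in $m$, so that every $C+\epsilon E$ is totally positive.

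The program for stage $t$ is now as follows.

1. Multiply by $C+\epsilon E$, using Lemma 3.1.
2. For $i=1,\dots,K_t$ in turn, rectify $u_{2i}$, add it to $u_{2i-1}$, and copy the result leftwards to register $i$. This overwrites nothing which is still needed.
3. Set the remaining registers to zero.

By (3.8) the result is $v^{(t)}$. No stage depends on the values $c_k$, so all $m$ stages can be constructed simultaneously in NC.

Apply Lemma 2.3(b), and then Lemma 2.3(a), to the whole program. We obtain a lattice network of polynomial side $B$ and depth $T$. Its biases lie in $\{-1,0,1\}$ and vanish above level 0. The input of every rectifying node is a nonzero integer, and one specified rectifying node $P^*$ has positive input exactly when $c_m=0$.

Finally apply Theorem 2.2(b) with $\mu=1$, with $L$ the least even integer satisfying $L\ge\max\{2T+10,B+1\}$, and with $N=(B+1)L$. The integer vector $b$ in (2.5) is read off locally from the network. The solution is nondegenerate, it has at most $6BN\le6N^{3/2}$ zeros, and $x_{P^*}>0$ if and only if $c_m=0$. ∎

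We shall need two elementary bounds for the model problem. If $b$ is an integer vector, Cramer's rule and Hadamard's inequality show that

$$\text{every nonzero }x_i\text{ or }y_i\text{ is at least }4^{-n}. \tag{3.9}$$

Let $\mathbf 1$ denote a vector of ones. Comparison with the function $j(N+1-j)/2$ of one coordinate gives, for every set $Y$ of sites,

$$0\le A(Y)^{-1}\mathbf 1\le N^2\mathbf 1. \tag{3.10}$$

**Corollary 3.4**

On the $N\times N$ grid with absorbing boundary, each of the following questions is P-hard.

(a) A simple random walk earns an integer reward $b_i\in[-5,5]$ each time it leaves the site $i$. Is there a stopping rule with positive expected total reward from a given site?

(b) Does a given site topple in the divisible sandpile (Levine and Peres [15]) with initial masses in $\{0,\frac15,\dots,2\}$?

(c) Does a given site topple in the abelian sandpile, when the initial heights are integers of either sign written in binary?

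*Proof:* Use the instances of Theorem 3.3. In (a) the value function is $4x$. In (b) take the masses $\mathbf 1+b/5$. The emitted mass is the least $u\ge0$ with $Au/4\ge b/5$, namely $4x/5$.

In (c) take the heights $Mb+3\cdot\mathbf 1$, with $M=4^n(16N^2+8)$. By the least action principle (Fey, Levine, and Peres [8]), the vector $u$ of toppling numbers is the least nonnegative integer vector with $Au\ge Mb$. Hence

$$Mx\le u\le\lceil Mx+4A^{-1}\mathbf 1\rceil .$$

If $x_i>0$, the site $i$ topples. Otherwise $y_i\ge4^{-n}$, and its final height is at most $3-My_i+4(4N^2+1)<0$. A site which has toppled cannot have negative height, so $i$ does not topple. ∎

Part (c) does not cover the bounded nonnegative heights considered in [17].

## 4. THE FREE BOUNDARY AND THE OPTIMUM PARAMETER

In Theorem 3.3 the outcome of the computation is recorded at one site. We now let it control almost the whole grid.

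Let projected S.O.R. use the natural ordering. For a nondegenerate model problem with $X$ nonempty, Cryer [5, (4.21)] and Young's formula (Varga [22]) give the asymptotically optimum parameter

$$\omega_{opt}=\frac2{1+\sqrt{1-(1-\lambda/4)^2}}, \tag{4.1}$$

where $\lambda$ is the least eigenvalue of $A(X)$. Thus $2-\omega_{opt}$ lies between two constant multiples of $\sqrt\lambda$.

**Theorem 4.1**

Fix an integer $q\ge2$. For the model problem:

(a) It is P-hard to distinguish $|X|\le n^{1/q}$ from $|X|\ge n-n^{1/q}$, even for integer data with $|b_i|\le5$.

(b) There are absolute constants $\kappa_1,\kappa_2>0$ such that, for nondegenerate instances with rational $b$, it is P-hard to distinguish

$$2-\omega_{opt}\ge\kappa_1N^{-1/q}\qquad\text{from}\qquad 2-\omega_{opt}\le\kappa_2N^{-1}.$$

*Proof:* Take the network and the number $L$ from the proof of Theorem 3.3. Delete all nodes other than $P^*$ whose level is at least $k(P^*)$. Put $N_0=(2B+1)L$ and $N=N_0^q$, and carry out the construction of Theorem 2.2(b).

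Let $a=LP^*+(L/2,0)$ be the wall at the end of the right arm of $P^*$. Let $U$ consist of $a$ and all sites with a larger coordinate sum. Then $U$ is connected, its complement lies in $\{1,\dots,N_0\}^2$, and $a$ is its only site with a neighbour in $S$.

Change $\chi$ to zero on $U$. Formulas (2.5) still give a solution $\{x,y\}$, now with $x=0$ on $U$. Increase $b_a$ by 1, and call the new data $b'$ and the new solution $x'$. By monotonicity, $x'\ge x$.

Put $r=Ax-b'$. This vector vanishes on $U\setminus\{a\}$, and $-r_a$ is the value of $z$ at the end of the right arm of $P^*$. That value is a positive multiple of $x_{P^*}$.

If $c_m=1$, then $x_{P^*}=0$ and $r_a=0$. Hence $x'=x$, and $x'$ vanishes on $U$.

If $c_m=0$, then $r_a<0$. For $i\in U$ the inequality $(Ax'-b')_i\ge0$ reads

$$4x_i'\ge-r_i+\sum_{j\text{ adjacent to }i}(x_j'-x_j).$$

Therefore $x'_a>0$, and by connectedness $x'>0$ throughout $U$. Since $N_0^2=n^{1/q}$, this proves (a).

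For (b), let $X$ be the support of $x'$, and replace $b'$ by $b'-\beta\mathbf 1$, where $\beta=4^{-n}N^{-2}/2$. Subtract $\beta A(X)^{-1}\mathbf 1$ from $x'$ on $X$. By (3.9) and (3.10), these components remain positive. The slack remains zero on $X$ and increases by at least $\beta$ off $X$. Thus the new instance is nondegenerate and has the same nonempty set $X$.

In one case $X$ lies in a square of side $N_0$, and in the other it contains a square of side at least $N/2$. The least eigenvalue decreases as the set grows, and for a square of side $s$ it is $8\sin^2(\pi/(2s+2))$. Part (b) now follows from (4.1). ∎

Cryer recommends using the optimum parameter of the whole matrix $A$ in place of $\omega_{opt}$. Theorem 4.1 shows that, unless P = NC, no NC computation can always determine even the order of magnitude of $2-\omega_{opt}$.

## 5. THE NUMBER OF LINEAR SYSTEMS

We turn to bounds which do not assume P ≠ NC. The idea of deriving a parallel lower bound from a parametric family with many changes of solution is due to Mulmuley [18]. Repeated doubling of oscillations is familiar from the theory of neural networks (Telgarsky [21]), where weights of both signs are available.

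Here a straight line of data is of no use. By convexity each $x_i$ vanishes on an interval of the line, so $X$ changes at no more than $2n$ points. A parabola behaves quite differently.

**Theorem 5.1**

There is a constant $\kappa>0$ with the following property. In each of the cases below, and for all large $n$ (with $n=N^2$ in the first two), there are a matrix $A$, an index $i$, data $b(\tau)=b^0+\tau b^1+\tau^2b^2$, and an integer $k$ such that $x_i$ is alternately zero and positive at $2^k+1$ successive points of $[0,\frac12]$.

(a) $A$ is the matrix of the model problem, and $k\ge\kappa n^{1/4}$.

(b) $A$ is a Stieltjes matrix which couples only neighbouring grid sites, and $k\ge\kappa n^{1/2}$.

(c) $A$ is a Stieltjes matrix with at most five nonzero elements in each row, and $k\ge\kappa n$.

*Proof:* Let $G$ be the function of period 1 with $G(s)=s(1-s)$ on $[0,1]$. Then

$$G(2s)=2G(s)+2G(s+\tfrac12)-\tfrac12, \tag{5.1}$$

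$$G(2s+\tfrac12)=4\big(G(s)-\tfrac3{16}\big)^++4\big(G(s+\tfrac12)-\tfrac3{16}\big)^+ . \tag{5.2}$$

Indeed, both sides of each identity have period $\frac12$. On $[0,\frac12]$ both sides of (5.1) equal $2s(1-2s)$. On $[\frac14,\frac34]$ both sides of (5.2) equal $4(s-\frac14)(\frac34-s)$.

Consider the triangular array

$$w^{(l)}_j=G(2^l\tau+j/2),\qquad 0\le l\le k,\quad 0\le j\le k-l .$$

For $0\le\tau\le\frac12$, the entries of row 0 are alternately $\tau-\tau^2$ and $\frac14-\tau^2$. The entry $w_j^{(l+1)}$ is obtained from the adjacent entries $w_j^{(l)}$ and $w_{j+1}^{(l)}$, by (5.1) if $j$ is even and by (5.2) if $j$ is odd.

Store a row in registers separated by gaps of fixed width. Copy each entry into the gaps on both sides, evaluate the appropriate formula within each gap, and move the result to the left end of the gap. The factors 2 and 4 are obtained by copying and adding. All gaps can be treated simultaneously, so the array is computed by a unit program with $O(k)$ registers and $O(k)$ steps.

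Finish with a rectifying instruction whose input is

$$w_0^{(k)}-\tfrac18=G(2^k\tau)-\tfrac18 .$$

At the points $\tau_j=j2^{-k-1}$, $0\le j\le2^k$, this input is alternately $-\frac18$ and $\frac18$.

Lemma 2.3(a) gives a lattice network of side and depth $O(k)$. With $\mu=\frac18$, Theorem 2.2(b) realizes it on any grid whose side is at least a constant times $k^2$. This proves (a). Theorem 2.2(a) realizes it on a grid of side $O(k)$, which proves (b). Here any unused index is given the equation $x_j=1$.

For (c) planarity is not required, so we keep only the two distinct entries of each row. This gives a network with $O(k)$ nodes, to which Theorem 2.2(a) applies. ∎

We now specify the model of computation. A *method of size* $p\ge\max\{n,2\}$ holds a list of at most $p$ real numbers, initially the components of $b$. In one *round* it replaces the list by at most $p$ new numbers and learns their signs. Each new number is a quotient, with nonzero denominator, of two polynomials of degree at most $p$ in the old numbers. The polynomials may depend in any way on $A$ and on the signs learned so far. The final answer is a function of the signs. The method is *affine* if the new numbers are always affine functions of the old ones.

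By Cramer's rule, a round of polynomial size can solve polynomially many nonsingular linear systems whose coefficients are in the list. A step of an active set method, or a red-black sweep of projected S.O.R. with a prescribed parameter, takes a bounded number of affine rounds. The linear problem $Ax=b$ takes one.

**Theorem 5.2**

Let $A$, $i$, and $k$ be as in Theorem 5.1. Suppose that a method of size $p$ decides, for every $b$ and in $R$ rounds, whether $x_i>0$. Then

$$(R^2+5R)\log_2p\ge k .$$

If the method is affine, then $R\log_2(4p+1)\ge k$.

*Proof:* Apply the method to $b(\tau)$. We show by induction that after $r$ rounds $[0,\frac12]$ is divided into intervals, possibly single points, with two properties. On each interval all the signs learned are constant. On each interval the list consists of rational functions of $\tau$ with a common nonvanishing denominator, and all numerators and this denominator have degree at most $D_r=2p^{2r}$.

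For $r=0$ one interval suffices. In round $r$, substitution gives numerators and denominators of degree at most $pD_{r-1}$. Passing to a common denominator gives degree at most $p^2D_{r-1}=D_r$. The numerators which are not identically zero have at most $pD_r$ zeros in all. These divide each interval into at most $2pD_r+1\le p^{2r+4}$ parts.

After $R$ rounds there are thus at most $p^{R^2+5R}$ intervals, and the answer is constant on each. The $2^k+1$ points of Theorem 5.1 lie in different intervals, which gives the first inequality.

For an affine method the list always consists of polynomials of degree at most two. Each round then multiplies the number of intervals by at most $4p+1$. ∎

For methods of polynomial size, the resulting lower bounds on $R$ are as follows.

| Matrix | Affine methods | All methods |
|---|---|---|
| Model problem | $\Omega(n^{1/4}/\log n)$ | $\Omega(n^{1/8}/\sqrt{\log n})$ |
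| Five-point Stieltjes | $\Omega(n^{1/2}/\log n)$ | $\Omega(n^{1/4}/\sqrt{\log n})$ |
| Stieltjes, at most five elements per row | $\Omega(n/\log n)$ | $\Omega(n^{1/2}/\sqrt{\log n})$ |

Chandrasekaran's method is affine and uses at most $n+1$ rounds. For the last class it is therefore optimal among affine methods of polynomial size, apart from a factor $O(\log n)$. We do not know whether the exponents in the other entries are sharp.

The bounds for the model problem also apply to sufficiently accurate approximations. In Theorem 2.2(b) we have $\eta\ge4^{-L}$, and in Theorem 5.1(a) we have $LT=O(N)$. Hence the positive values of $x_i$ at the points $\tau_j$ are at least $2^{-\kappa'N}$, for an absolute constant $\kappa'$. A method which computes $x$ with less than half this error decides those instances in one further round.

Consequently, no method of polynomial size can double its number of correct digits in every round, for all model problems with $|b_i|\le5$, after a start of only polylogarithmically many rounds. This is consistent with the fast algorithms for moderate accuracy cited in Section 1.

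## REFERENCES

[1] Berkowitz, S. J.: On computing the determinant in small parallel time using a small number of processors. Inform. Process. Lett. 18, 147-150 (1984).

[2] Chandrasekaran, R.: A special case of the complementary pivot problem. Opsearch 7, 263-268 (1970).

[3] Chen, L., R. Peng, and D. Wang: 2-norm flow diffusion in near-linear time. Proc. 62nd IEEE Symposium on Foundations of Computer Science, 2021.

[4] Cottle, R. W., J.-S. Pang, and R. E. Stone: The Linear Complementarity Problem. Boston: Academic Press, 1992.

[5] Cryer, C. W.: The solution of a quadratic programming problem using systematic overrelaxation. Technical Report No. 73, Computer Sciences Dept., University of Wisconsin, October 1969.

[6] Delcher, A. L., and S. R. Kosaraju: An NC algorithm for evaluating monotone planar circuits. SIAM J. Comput. 24, 369-375 (1995).

[7] Dobkin, D., R. J. Lipton, and S. Reiss: Linear programming is log-space hard for P. Inform. Process. Lett. 8, 96-97 (1979).

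[8] Fey, A., L. Levine, and Y. Peres: Growth rates and explosions in sandpiles. J. Stat. Phys. 138, 143-159 (2010).

[9] Fomin, S., and A. Zelevinsky: Total positivity: tests and parametrizations. Math. Intelligencer 22(1), 23-33 (2000).

[10] Gajardo, A., and E. Goles: Crossing information in two-dimensional sandpiles. Theoret. Comput. Sci. 369, 463-469 (2006).

[11] Gasca, M., and J. M. Peña: Total positivity and Neville elimination. Linear Algebra Appl. 165, 25-44 (1992).

[12] Goldschlager, L. M.: The monotone and planar circuit value problems are log space complete for P. SIGACT News 9(2), 25-29 (1977).

[13] Greenlaw, R., H. J. Hoover, and W. L. Ruzzo: Limits to Parallel Computation: P-Completeness Theory. New York: Oxford University Press, 1995.

[14] Hintermüller, M., K. Ito, and K. Kunisch: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13, 865-888 (2002).

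[15] Levine, L., and Y. Peres: Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30, 1-27 (2009).

[16] McColl, W. F.: Planar crossovers. IEEE Trans. Comput. C-30, 223-225 (1981).

[17] Moore, C., and M. Nilsson: The computational complexity of sandpiles. J. Stat. Phys. 96, 205-224 (1999).

[18] Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. 28, 1460-1509 (1999).

[19] Papadimitriou, C. H., and J. N. Tsitsiklis: The complexity of Markov decision processes. Math. Oper. Res. 12, 441-450 (1987).

[20] Singh, P., and A. Yalmanda: A novel parallel approach for solving some free boundary value problems. arXiv:2609.03214 (2026).

[21] Telgarsky, M.: Benefits of depth in neural networks. Proc. 29th Conference on Learning Theory, 2016.

[22] Varga, R. S.: Matrix Iterative Analysis. Englewood Cliffs, New Jersey: Prentice-Hall, 1962.

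[23] Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. Proc. 57th ACM Symposium on Theory of Computing, 2025.

[24] Yang, H.: An NC algorithm for the general planar monotone circuit value problem. Proc. 3rd IEEE Symposium on Parallel and Distributed Processing, 196-203 (1991).
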